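\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tg}{\tilde g}
\newcommand{\tdp}{\tau_{\rm dp}}
\newcommand{\fren}{\widehat f_{\rm ren}}

\title{Sharp Bernstein--von Mises Thresholds for Early-Stopped Posteriors\\ in Semilinear Elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
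\maketitle

\begin{abstract}
Koers, Szab\'o and van der Vaart asked whether their linearisation method for non-linear inverse problems satisfies a Bernstein--von Mises theorem. We answer this for semilinear elliptic equations of order $p$ in dimension $d<2p$, observed in white noise, whose parameter can be solved for pointwise and smoothly. For the Schr\"odinger equation with $d\le3$, a positive solution and a potential of Sobolev smoothness $\beta>0$, there are two thresholds. If $\beta>d/2$, the theorem holds when the scale of the Gaussian prior is chosen by a multi-level discrepancy principle. If $\beta<d/2$, it fails at a Baire-generic truth for every choice of the scale. If $\beta>d/4$, an explicit renormalisation of the posterior restores it. If $\beta<d/4$, no method estimates a smooth linear functional of the potential at rate $n^{-1/2}$, except on a meagre set, and the minimax rate is $n^{-(4\beta+4)/(4\beta+8+d)}$. Neither posterior uses $\beta$, and both contract at the rate $n^{-\beta/(2\beta+4+d)}$ over a range of $\beta$ set by the prior. For source problems, such as the Allen--Cahn equation, the theorem holds for every $\beta>0$. For the logarithm of the potential both thresholds increase by two.
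\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Posterior distributions for the parameters of partial differential equations (PDEs) are valued above all for the error bars that they supply. The strongest frequentist justification of these error bars is a Bernstein--von Mises (BvM) theorem. It implies that credible intervals have exactly their nominal coverage in the limit, and that their length is that of an efficient procedure. In this paper we ask when such a theorem holds for the parameter $f$ of the semilinear equation
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
\bL u&=c(x,u;f)&&\text{on }\cO,\\
\partial_\nu^j u&=g_j&&\text{on }\partial\cO,\quad j=0,\dots,m-1,
\end{aligned}
\right.
\end{equation}
where $\cO\subset\R^d$ is bounded, $\bL$ is elliptic of order $p=2m$, and $c$ and the $g_j$ are known.

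The linearisation method of Koers, Szab\'o and van der Vaart \cite{KSV} places a Gaussian prior on $\bL u$, computes a conjugate posterior, and solves \eqref{eq:pde} for $f$. Tienstra and Hastermann \cite{TH} select the scale of this prior by early stopping. Both papers study contraction rates and conservative credible balls. Whether the method satisfies a BvM theorem is posed as an open question in the introduction of \cite{KSV}.

\begin{example}[Stationary Schr\"odinger Equation]\label{ex:schro}
Let $-\Delta u+fu=0$ on $\cO$ with $u>0$. Then $f=\Delta u/u$, and for $\psi\in C_c^\infty(\cO)$
\begin{equation}\label{eq:colehopf}
\int_\cO\psi f=\int_\cO(\Delta\psi)\log u+\int_\cO\psi\,\frac{|\nabla u|^2}{u^2}.
\end{equation}
A linear functional of $f$ is thus quadratic in the gradient of the observed function. Suppose that $\psi\ge0$. If we stop early, we lose part of the energy of $u$ and the last term is too small. If we stop late, we add the energy of the noise and it is too large. For a rough potential no stopping time avoids both errors everywhere in $\cO$. We return to this example in Corollary~\ref{cor:schro}.
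\end{example}

\subsection{Statistical Model and Bayesian Approach}

Let $(f_0,u_0)$ solve \eqref{eq:pde}. As in the theoretical part of \cite{TH}, we observe
\begin{equation}\label{eq:obs}
Y_n=u_0+n^{-1/2}\Xi ,
\end{equation}
where $\Xi$ is Gaussian white noise on $L^2(\cO)$. Fix a known smooth function $\tg$ that satisfies the boundary conditions, and let $\mathcal K$ be the inverse of $\bL$ under homogeneous boundary conditions. Writing $u=\tg+\mathcal Kv$ turns \eqref{eq:obs} into a linear inverse problem for $v$. We give $v$ a Gaussian prior of regularity $\alpha>0$ and scale $\tau$, and carry the posterior over to $f$ through the equation. We measure smoothness as in \cite{KSV,TH}: the true $v_0$ lies in the Sobolev space of order $\beta>0$ defined by the eigenfunctions of $\bL$. The value of $\beta$ is unknown.

\subsection{Main Contributions and Outline}

We assume that $d<2p$ and that \eqref{eq:pde} can be solved for the parameter as $f=E(x,u,\bL u)$, with $E$ smooth. The results depend on the form of $E$ through an integer $r$ and the two thresholds
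\begin{equation}\label{eq:thresholds}
\beta_1:=r-p+d/4,\qquad \beta_2:=r-p+d/2 .
\end{equation}
\begin{center}
\begin{tabular}{llccc}
\hline
Type & $E(x,z,y)$ & $r$ & $\beta_1$ & $\beta_2$\\
\hline
I (source) & $A(x)y+B(x,z)$ & $0$ & negative & negative\\
II (coefficient) & $A(x,z)y+B(x,z)$ & $p$ & $d/4$ & $d/2$\\
III (non-linear in $f$) & general & $2p$ & $p+d/4$ & $p+d/2$\\
\hline
\end{tabular}
\end{center}

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item For $\beta>\beta_2$ the early-stopped posterior satisfies a non-parametric BvM theorem in $H^{-\gamma}$, for every $\gamma>p+d/2$ (Theorem~\ref{thm:bvm}). Our stopping rule imposes the discrepancy principle in many projection dimensions at once. The fixed priors of \cite{KSV} are covered when $\beta_2<\alpha\le\beta$ (Corollary~\ref{cor:fixed}).

\item For $\beta>\beta_1$ the same theorem holds after an explicit data-dependent translation of the posterior (Theorem~\ref{thm:ren}). In both (C1) and (C2) the posterior also contracts in $L^2$ at the rate $n^{-\beta/(2\beta+2p+d)}$, provided that $\beta<2\alpha+p+d/2$. This is the minimax rate of the linear problem.

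\item The threshold $\beta_2$ is sharp for the method. Consider a non-degenerate problem of type II or III with $r-p<\beta<\beta_2$. At a Baire-generic truth the BvM theorem fails for every stopping rule, every hyperprior on $\tau$, and even for an oracle choice of $\tau$ (Theorem~\ref{thm:noscale}).

\item The threshold $\beta_1$ is sharp for all methods. For a non-degenerate problem of type II or III with $\beta<\beta_1$, an estimator of $\int\psi f$ can be $\sqrt n$-consistent only on a meagre set. For type II we also find the minimax rate (Theorem~\ref{thm:limit}).
\end{enumerate}

Section~\ref{sec:background} states the assumptions and the stopping rule. Section~\ref{sec:main} proves (C1), Section~\ref{sec:rough} proves (C2), and Section~\ref{sec:sharp} proves (C3) and (C4). Examples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. The standard facts that we use are stated as (A1)--(A5) in Appendix~\ref{sec:appendix}.

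\subsection{Previous Work}

Non-parametric BvM theorems in negative Sobolev spaces go back to Castillo and Nickl \cite{CN}, and Ray \cite{Ray} obtained adaptive versions in the direct white noise model. For the Schr\"odinger equation, Nickl \cite{Nickl} proved a BvM theorem and identified the efficient covariance. His wavelet prior is tuned to a known H\"older smoothness, which must exceed $2+d/2$. Monard, Nickl and Paternain \cite{MNP} treat linear functionals under sufficiently regular Gaussian priors. More recent BvM theorems concern a scalar parameter of a parabolic equation \cite{MMV} and Bayesian PDE solvers \cite{GW}. Adaptive rates in non-linear problems are given in \cite{KSV,Wang,Adapt}. We are not aware of an earlier BvM theorem for the Schr\"odinger problem that adapts to the smoothness, or of a determination of the smoothness that is needed. Slow rates for linear functionals are known in the Darcy problem, where they are tied to critical points of the solution \cite{LCH}. In our examples the information bound is finite and the obstruction is of second order.

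Early stopping for linear statistical inverse problems is analysed in \cite{BHR}, and its Bayesian reading is developed in \cite{TR}. The idea of applying the discrepancy principle over all discretisation levels is due to Jahn \cite{Jahn}.

Through \eqref{eq:colehopf} our problem is linked to the estimation of non-linear functionals. The elbow in the minimax rate for such functionals, the removal of the quadratic bias, and the lower bound by random signs are classical \cite{INK,BR,BM,IS}. The use of Baire category to pass from minimax to pointwise lower bounds goes back to \cite{RB}. Castillo and Rousseau \cite{CR} found a second-order shift in the posterior of the squared $L^2$ norm, and corrections of posteriors by post-processing are studied in \cite{YFHR}. Our counterterm is a Wick ordering, of the kind used for the KPZ equation \cite{Hairer}.

\subsection{Notation}

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or $\tau$, and $\asymp$ for such inequalities in both directions. The minimum of $a$ and $b$ is $a\wedge b$. The $L^2(\cO)$ inner product is $\langle\cdot,\cdot\rangle$. For $\gamma>0$, $\widetilde H^\gamma$ is the closure of $C_c^\infty(\cO)$ in $H^\gamma(\R^d)$. Its dual $H^{-\gamma}$ consists of the restrictions to $\cO$ of elements of $H^{-\gamma}(\R^d)$. A set is meagre if it is a countable union of nowhere dense sets, and a property is generic if it holds outside a meagre set. Throughout,
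\[
\beta>0,\qquad s:=\beta+p,\qquad \rho:=\max(r,p),\qquad a:=\alpha+p+d/2,\qquad \gamma>p+d/2 .
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background Theory}\label{sec:background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Semilinear elliptic partial differential equations}

\begin{assumption}\label{ass:L}
The domain $\cO\subset\R^d$ is bounded and smooth. The operator $\bL$ has order $p=2m$ and coefficients in $C^\infty(\overline\cO)$. It is symmetric, uniformly elliptic and coercive on $H^m_0(\cO)$. Moreover $d<2p$ and $\tg\in C^\infty(\overline\cO)$.
\end{assumption}

Let $(\phi_k)_{k\ge1}$ be an orthonormal basis of Dirichlet eigenfunctions, with $\bL\phi_k=\mu_k^p\phi_k$ and $0<\mu_1\le\mu_2\le\dots$. For $t\in\R$ let $\cH^t$ be the Hilbert space with norm
\[
\|h\|_t^2=\sum_k\mu_k^{2t}h_k^2,\qquad h_k=\langle h,\phi_k\rangle .
\]
Our smoothness condition is $v_0\in\cH^\beta$, or equivalently $u_0\in\tg+\cH^s$. Since $d<2p$, (A1) and the Sobolev embedding give $\|h\|_{L^\infty}\lesssim\|h\|_p=\|\bL h\|_{L^2}$.

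\begin{assumption}\label{ass:E}
The parameter is recovered by the solution map $f=e(u):=E(\cdot,u,\bL u)$, where $E(x,z,y)$ is of type I, II or III as in the table above. The functions $A$ and $B$ in types I and II, and the function $E$ in type III, are smooth and bounded together with all their derivatives.
\end{assumption}

Both assumptions are in force from now on. For $w\in\tg+\cH^p$ we write $e'(w)h=E_zh+E_y\bL h$, where the derivatives of $E$ are evaluated at $(x,w(x),\bL w(x))$.

\begin{remark}\label{rem:cutoff}
In examples $E$ is smooth near the values taken by the truth, and we cut it off elsewhere. In type II only the variable $z$ is cut off, and likewise in type I. The BvM theorems below do not depend on the cut-off. Indeed, all functions at which they evaluate $e$ converge to $u_0$ in $\|\cdot\|_\rho$ in probability. Hence they converge uniformly, and in type III so do their images under $\bL$.
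\end{remark}

\subsection{Linearisation of Non-linear Inverse Problems}

The coefficients of $Y_n-\tg$ are $\widetilde Y_k=(u_0-\tg)_k+n^{-1/2}\xi_k$, with independent standard normal $\xi_k$. Set
\begin{equation}\label{eq:Lambda}
\Lambda:=n^{1/(2\rho+d)}/\log n,\qquad D:=\#\{k:\mu_k\le\Lambda\}.
\end{equation}
Under the prior the coefficients $v_k\sim\mathcal N(0,\tau^2\mu_k^{-2\alpha-d})$, $k\le D$, are independent, and the others vanish. It is convenient to describe $\tau$ by a frequency $M$ and a filter $q$:
\[
M:=(n\tau^2)^{1/(2a)},\qquad q_k:=\frac{M^{2a}}{M^{2a}+\mu_k^{2a}}\,1_{\{k\le D\}},\qquad qh:=\sum_kq_kh_k\phi_k .
\]
Let $\Xi'=\sum_k\xi_k'\phi_k$ be a white noise independent of the data. By conjugacy, the posterior mean of $u$ and a posterior draw are
\begin{equation}\label{eq:draw}
\widehat u_\tau=\tg+\sum_kq_k\widetilde Y_k\phi_k,\qquad U_\tau=\widehat u_\tau+W_\tau,\qquad W_\tau=n^{-1/2}\sum_k\sqrt{q_k}\,\xi_k'\phi_k .
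\end{equation}
The posterior for $f$, denoted by $\Pi_\tau(\cdot\mid Y_n)$, is the conditional law of $e(U_\tau)$. Probabilities refer to the joint law of $(Y_n,\Xi')$. We also put $Z_\tau=n^{-1/2}\sum_kq_k\xi_k\phi_k$. Since $2a>2p+d$, summing (A2) over dyadic ranges of $\mu_k$ gives
\begin{equation}\label{eq:qsum}
\sup_{x\in\cO}\sum_kq_k\mu_k^t\phi_k(x)^2\lesssim\bigl(1+(M\wedge\Lambda)\bigr)^{t+d},\qquad 0\le t\le2p .
\end{equation}

\subsection{Early Stopping in the Bayesian context}

The residual in projection dimension $j$ is $R_\tau(j)=\sum_{k\le j}(1-q_k)^2\widetilde Y_k^2$. For $j\le D$ it decreases continuously to zero as $\tau\to\infty$. Let $\tau_0$ be the scale that corresponds to $M_0:=n^{1/(4a)}(\log n)^2$. We stop at
\begin{equation}\label{eq:stop}
\tdp:=\inf\bigl\{\tau\ge\tau_0:\ R_\tau(j)\le 4j/n\ \text{ for all }\log n\le j\le D\bigr\}.
\end{equation}
We drop the index $\tau$ when $\tau=\tdp$.

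\begin{remark}
The rule in \cite{TH} uses a single projection dimension, and this is not enough for efficiency. Take $v_0=\phi_1$ and stop when $R_\tau(D)=D/n$. At that time $n(1-q_1)^2\widetilde Y_1^2\ge D-\sum_{k=2}^D\xi_k^2$, which exceeds $\sqrt D$ with probability bounded away from zero. On that event the posterior mean $q_1\widetilde Y_1$ is at least $D^{1/4}$ standard errors away from the efficient estimator $\widetilde Y_1$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General Theoretical Results}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first expand the solution map. We then show that the stopped linear posterior is accurate in strong and weak norms simultaneously, and combine the two results. Define
\[
Q(h):=\|h\|_0^2,\qquad Q(h):=\|h\|_0\|h\|_p,\qquad Q(h):=\|h\|_p^2
\]
in types I, II and III respectively. In each case $Q$ contains $r$ derivatives in total.

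\begin{lemma}[Expansion of the solution map]\label{lem:e}
The following bounds hold uniformly for $w-\tg$ in bounded subsets of the stated spaces.
\begin{enumerate}[label=(\alph*)]
\item If $w-\tg\in\cH^p$ and $h\in\cH^p$, then
\[
\|e(w+h)-e(w)\|_{L^2}\lesssim\|h\|_p,\qquad \|e(w+h)-e(w)-e'(w)h\|_{H^{-\gamma}}\lesssim Q(h).
\]
\item If $w-\tg\in\cH^\rho$, then $e'(w)$ extends to an operator $L^2\to H^{-\gamma}$ of bounded Hilbert--Schmidt norm. In this norm it depends continuously on $w$.
\item If $w-\tg\in\cH^s$ with $s>\rho$, and $\sigma:=(\gamma-p)\wedge(s-r)$, then $\|e'(w)h\|_{H^{-\gamma}}\lesssim\|h\|_{-\sigma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first difference is pointwise $\lesssim(1+|\bL w|)|h|+|\bL h|$. In the three types the second is bounded by a multiple of
\[
h^2,\qquad (1+|\bL w|)h^2+|h||\bL h|,\qquad h^2+|\bL h|^2 .
\]
Now use the Cauchy--Schwarz inequality, $\|h\|_{L^\infty}\lesssim\|h\|_p$ and $L^1\subset H^{-\gamma}$.

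(b) By (A1) and (A3), the functions $E_y\in H^p(\cO)$ and $E_z\in L^2(\cO)$ depend continuously on $w$ and are bounded on bounded sets. For $\psi\in C_c^\infty(\cO)$, the symmetry of $\bL$ gives
\begin{equation}\label{eq:influence}
\langle e'(w)h,\psi\rangle=\langle h,\widetilde\psi_w\rangle,\qquad \widetilde\psi_w:=\bL(E_y\psi)+E_z\psi .
\end{equation}
Since $H^p$ is an algebra contained in $L^\infty$, the map $\psi\mapsto\widetilde\psi_w$ is bounded from $\widetilde H^p$ to $L^2$, and it is continuous in $w$ in operator norm. Its composition with the Hilbert--Schmidt embedding $\widetilde H^\gamma\subset\widetilde H^p$ is the adjoint of $e'(w)$.

(c) In each type, (A3) gives $E_y\in H^{s-r+p}(\cO)$ and $E_z\in H^{s-r}(\cO)$. Hence $\|\widetilde\psi_w\|_{H^\sigma(\R^d)}\lesssim\|\psi\|_{H^\gamma(\R^d)}$. As $\widetilde\psi_w$ has compact support in $\cO$, (A1) gives the same bound for $\|\widetilde\psi_w\|_\sigma$. The claim follows from \eqref{eq:influence}.
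\end{proof}

By part (b), $e'(u_0)\Xi=\sum_k\xi_k\,e'(u_0)\phi_k$ is a Gaussian element of $H^{-\gamma}$. Its variance in the direction $\psi$ is $\|\widetilde\psi_{u_0}\|_{L^2}^2$. By \eqref{eq:influence} this is the information bound for $\langle f,\psi\rangle$ in the Gaussian shift model \eqref{eq:obs}.

\begin{definition}[BvM theorem]\label{def:bvm}
A sequence of data-dependent laws for $f$ satisfies the BvM theorem at $u_0$, with centre $\widehat f_n=\widehat f_n(Y_n)$, if
\begin{enumerate}[label=(\roman*)]
\item $\sqrt n(\widehat f_n-f_0)=e'(u_0)\Xi+o_P(1)$ in $H^{-\gamma}$;
\item the bounded Lipschitz distance on $H^{-\gamma}$ between the conditional law of $\sqrt n(f-\widehat f_n)$ and the law of $e'(u_0)\Xi$ tends to zero in probability.
\end{enumerate}
\end{definition}

Since $\Xi'$ is independent of $Y_n$, (ii) holds as soon as a draw $f$ satisfies $\sqrt n(f-\widehat f_n)=e'(u_0)\Xi'+o_P(1)$.

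\begin{lemma}[The stopped linear posterior]\label{lem:stop}
Let $u_0\in\tg+\cH^s$ with $\rho<s<2a-d/2$, and put $M_s:=n^{1/(2s+d)}$. Then the following hold at $\tau=\tdp$.
\begin{enumerate}[label=(\alph*)]
\item For some constant $C$, we have $M\le CM_s$ with probability tending to one.
\item For $t\in\{0,p\}$, both $\|\widehat u-u_0\|_t$ and $\|W\|_t$ are $O_P(M_s^{t-s})$. Both are $o_P(1)$ for $t=\rho$.
\item For every $\sigma>d/2$, we have $\sqrt n(\widehat u-u_0)=\Xi+o_P(1)$ and $\sqrt n\,W=\Xi'+o_P(1)$ in $\cH^{-\sigma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions on $s$ give $M_0=o(M_s)$ and $M_s=o(\Lambda)$. Put $\theta=u_0-\tg$ and $b=\theta-q\theta$, so that $\widehat u_\tau-u_0=Z_\tau-b$. Let $P_j$ be the projection onto $\phi_1,\dots,\phi_j$. By the strong law of large numbers we may work on the event that $\sum_{k\le j}\xi_k^2\le2j$ for all $j\ge\log n$. On this event, for every $\tau$,
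\begin{equation}\label{eq:resid}
\bigl|R_\tau(j)^{1/2}-\|P_jb\|_0\bigr|\le(2j/n)^{1/2},\qquad \log n\le j\le D.
\end{equation}

(a) For $k\le D$ we have $1-q_k\le1\wedge(\mu_k/M)^{2a}\le(\mu_k/M)^{s+d/2}$. Hence, for $j\le D$,
\[
\|P_jb\|_0\le M^{-s-d/2}\mu_j^{d/2}\|\theta\|_s\lesssim M^{-s-d/2}\sqrt j .
\]
Since $M_s^{s+d/2}=\sqrt n$, this is at most $\frac12(j/n)^{1/2}$ when $M=CM_s$ and $C$ is large. By \eqref{eq:resid} the rule has stopped by then.

(b) At $\tdp$, \eqref{eq:stop} and \eqref{eq:resid} give
\begin{equation}\label{eq:biasj}
\|P_jb\|_0\le4(j/n)^{1/2},\qquad\log n\le j\le D .
\end{equation}
Taking $j\asymp M_s^d$ yields $\|b\|_0\lesssim(j/n)^{1/2}+\mu_j^{-s}\|\theta\|_s\lesssim M_s^{-s}$. Interpolation with $\|b\|_s\le\|\theta\|_s$ gives $\|b\|_t\lesssim M_s^{t-s}$ for $0\le t\le s$.

The norms $\|Z_\tau\|_t$ and $\|W_\tau\|_t$ increase with $\tau$. For $t\in\{0,p\}$ we bound them by their values at $M=CM_s$. By \eqref{eq:qsum}, these have second moments $\lesssim M_s^{2t+d}/n=M_s^{2t-2s}$. For $t=\rho$ we bound them by their values at $\tau=\infty$, which have second moments $\lesssim\Lambda^{2\rho+d}/n\to0$.

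(c) Let $j_1=\lceil\log n\rceil$. Since $M\ge M_0$, we have $\|P_{j_1}b\|_0\le(\mu_{j_1}/M_0)^{2a}\|\theta\|_0=o(n^{-1/2})$. Summing \eqref{eq:biasj} over dyadic blocks gives
\[
\sum_{j_1<k\le D}\mu_k^{-2\sigma}b_k^2\lesssim\frac1n\sum_{i\ge0}(2^ij_1)^{1-2\sigma/d}=o(1/n).
\]
The terms with $k>D$ contribute at most $\Lambda^{-2s-2\sigma}\|\theta\|_s^2=o(1/n)$. Thus $\sqrt n\|b\|_{-\sigma}\to0$. Finally, $\|\sqrt nZ_\tau-\Xi\|_{-\sigma}$ and $\|\sqrt nW_\tau-\Xi'\|_{-\sigma}$ decrease with $\tau$. At $\tau_0$ their second moments tend to zero, because $q_k\to1$ for each $k$ and $\sum_k\mu_k^{-2\sigma}<\infty$.
\end{proof}

\begin{theorem}[BvM theorem under early stopping]\label{thm:bvm}
Let $v_0\in\cH^\beta$ with $\beta>\max(0,\beta_2)$, and let $\alpha>0$. Then $\Pi_{\tdp}(\cdot\mid Y_n)$ satisfies the BvM theorem at $u_0$, with centre $e(\widehat u)$. If moreover $\beta<2\alpha+p+d/2$, it contracts to $f_0$ in $L^2$ at the rate $\epsilon_n=n^{-\beta/(2\beta+2p+d)}$.
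\end{theorem}

\begin{proof}
Since $\beta_2\le p+d/2$, we may decrease $\beta$ and assume that $\beta<2\alpha+p+d/2$. This is the condition $s<2a-d/2$ of Lemma~\ref{lem:stop}. By Lemmas~\ref{lem:e}(a) and \ref{lem:stop}(b), $\|e(U)-f_0\|_{L^2}=O_P(M_s^{-\beta})=O_P(\epsilon_n)$, which is the contraction statement.

Let $h$ be $\widehat u-u_0$ or $U-u_0$. By Lemma~\ref{lem:stop}(b),
\[
Q(h)=O_P(M_s^{r-2s})=O_P\bigl(n^{-(2s-r)/(2s+d)}\bigr)=o_P(n^{-1/2}),
\]
because $\beta>\beta_2$ means that $s>r+d/2$. For the same reason $\sigma=(\gamma-p)\wedge(s-r)$ exceeds $d/2$. Lemma~\ref{lem:e}(a),(c) and Lemma~\ref{lem:stop}(c) now give
\[
\sqrt n\,(e(\widehat u)-f_0)=e'(u_0)\Xi+o_P(1),\qquad \sqrt n\,(e(U)-f_0)=e'(u_0)(\Xi+\Xi')+o_P(1).
\]
The first identity is (i) of Definition~\ref{def:bvm}, and the difference of the two gives (ii).
\end{proof}

\begin{corollary}[Fixed priors]\label{cor:fixed}
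Let $\tau=1$, $D=\infty$ and $\max(0,\beta_2)<\alpha\le\beta$. Then the posterior for $f$ satisfies the BvM theorem at every $u_0$ with $v_0\in\cH^\beta$.
\end{corollary}

\begin{proof}
We may take $\beta=\alpha$, so that $M=M_s$. From $1-q_k\le1\wedge(\mu_k/M)^{2a}$ we get $\|b\|_t\le M_s^{t-s}\|\theta\|_s$ for $s-2a\le t\le s$. This range contains some $t<-d/2$, and for every such $t$ the bound is $o(n^{-1/2})$. The noise terms are bounded as before. So Lemma~\ref{lem:stop}(b) for $t\in\{0,p\}$ and Lemma~\ref{lem:stop}(c) hold, and the preceding proof uses nothing else.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to rough parameters}\label{sec:rough}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Below $\beta_2$ the second-order term of $e$ is no longer negligible. We show that its random part is concentrated around an explicit function. It therefore moves the posterior without changing its shape.

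\subsection{The counterterm}

For weights $\pi=(\pi_k)_{k\le D}$ in $[0,2]$, define
\[
X_\pi=n^{-1/2}\sum_{k\le D}\sqrt{\pi_k}\,\xi_k\phi_k,\qquad \Sigma_i(x)=\frac1n\sum_{k\le D}\pi_k\mu_k^{ip}\phi_k(x)^2,\quad i=0,1,2 .
\]
The $\Sigma_i(x)$ are the entries of the covariance matrix of $(X_\pi(x),\bL X_\pi(x))$. The counterterm is
\begin{equation}\label{eq:counter}
T_\pi(w):=\tfrac12E_{zz}\Sigma_0+E_{zy}\Sigma_1+\tfrac12E_{yy}\Sigma_2,
\end{equation}
with the derivatives evaluated at $(x,w,\bL w)$. The next lemma allows other truncation levels than \eqref{eq:Lambda}.

\begin{lemma}[The solution map under noise]\label{lem:noise}
Let $\Lambda\ge1$. Suppose that $\Lambda^{3d/2}\le n$ in types I and II, and that $\Lambda^{4p+d}\le n$ in type III. Put $\zeta_n=\Lambda^{\rho+d/2}/n$. Let $\mathcal R$ be either of
\[
e(w+X_\pi)-e(w)-e'(w)X_\pi-T_\pi(w),\qquad T_\pi(w+X_\pi)-T_\pi(w).
\]
Then, for every $\psi\in C_c^\infty(\cO)$ and $2\le\ell<\infty$,
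\[
\Ex\|\mathcal R\|_{H^{-\gamma}}^2\lesssim\zeta_n^2,\qquad \Ex|\langle\mathcal R,\psi\rangle|^\ell\lesssim\zeta_n^\ell ,
\]
uniformly in $\pi$ and for $w-\tg$ in bounded subsets of $\cH^p$. For the choice \eqref{eq:Lambda}, the hypotheses hold for large $n$ and $\zeta_n=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $\varsigma=(\Lambda^d/n)^{1/2}$ and $J=1+|\bL w|$, which is bounded in $L^2$. By (A2), $\Sigma_i\lesssim\Lambda^{ip}\varsigma^2$. We have $\varsigma\le1$, and in type III also $\Lambda^p\varsigma\le1$. Write $\mathcal R(x)=G(x,X_\pi(x),\bL X_\pi(x))$, where $G=G(x,z,y)$ is deterministic.

\emph{The mean.} For the first choice of $\mathcal R$, expand $E$ to third order in $(z,y)$. The quadratic terms have mean $T_\pi(w)$, and the cubic terms have mean zero. The Taylor remainder is $\lesssim Jz^4+|y||z|^3$ in types I and II, and $\lesssim z^4+y^4$ in type III. For the second choice, expand to first order. The linear terms have mean zero. The remainder is $\lesssim\varsigma^2(\Lambda^pJz^2+|yz|)$ in types I and II, and $\lesssim\Lambda^{2p}\varsigma^2(z^2+y^2)$ in type III. For both choices we obtain
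\[
|\Ex\mathcal R|\lesssim J\Lambda^p\varsigma^4\quad\text{(types I, II)},\qquad |\Ex\mathcal R|\lesssim\Lambda^{4p}\varsigma^4\quad\text{(type III)}.
\]
The hypotheses on $\Lambda$ give $\|\Ex\mathcal R\|_{L^2}\lesssim\zeta_n$.

\emph{The fluctuation.} We have
\[
\partial_{\xi_k}\langle\mathcal R,\psi\rangle=(\pi_k/n)^{1/2}\bigl(\langle\psi G_z,\phi_k\rangle+\mu_k^p\langle\psi G_y,\phi_k\rangle\bigr),
\]
so Bessel's inequality gives
\begin{equation}\label{eq:grad}
|\nabla_\xi\langle\mathcal R,\psi\rangle|^2\lesssim n^{-1}\int_\cO\psi^2\bigl(G_z^2+\Lambda^{2p}G_y^2\bigr).
\end{equation}
In types I and II, the first choice of $\mathcal R$ has $|G_y|\lesssim|z|$ and $|G_z|\lesssim J|z|+|y|$. The second has $|G_y|\lesssim\varsigma^2$ and $|G_z|\lesssim\varsigma^2(\Lambda^pJ+|y|)$. In type III both derivatives are $\lesssim|z|+|y|$ for the first choice, and $\lesssim\Lambda^{2p}\varsigma^2$ for the second. In all cases, at each $x$, the $L^\ell(P)$ norm of $|G_z|+\Lambda^p|G_y|$ is $\lesssim J(x)\Lambda^\rho\varsigma=J(x)\sqrt n\,\zeta_n$.

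The bound for $\langle\mathcal R,\psi\rangle$ now follows from \eqref{eq:grad}, Minkowski's inequality and (A4). For the norm bound, apply (A4) with $\ell=2$ to each member of an orthonormal basis $(\psi_i)$ of $\widetilde H^\gamma$, and sum \eqref{eq:grad} over $i$. Here $\sup_x\sum_i\psi_i(x)^2<\infty$, because point evaluations are uniformly bounded on $\widetilde H^\gamma$.
\end{proof}

\subsection{The renormalised posterior}

Let $Y_\Lambda=\tg+\sum_{k\le D}\widetilde Y_k\phi_k$ be the projected data, and let $\mathbf 1$ denote the weights $\pi_k=1$. Define
\begin{equation}\label{eq:fren}
\fren:=e(Y_\Lambda)-T_{\mathbf 1}(Y_\Lambda),\qquad \bar f:=e(\widehat u)+T_q(\widehat u).
\end{equation}
The first function is efficient in the weak norm, but it is undersmoothed. The second is the location of the early-stopped posterior. We reconcile them by the smallest possible correction:
\begin{equation}\label{eq:cn}
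c_n:=\operatorname{argmin}\Bigl\{\|c\|_{L^2}:\ \|\bar f+c-\fren\|_{H^{-\gamma}}\le\frac1{\sqrt n\,\log n}\Bigr\}.
\end{equation}
The constraint set is non-empty, closed and convex in $L^2$, so $c_n$ is well defined. The renormalised posterior $\Pi_{\rm ren}(\cdot\mid Y_n)$ is the conditional law of $e(U)+c_n$. It requires neither sample splitting nor a solution of the non-linear forward problem.

\begin{theorem}[BvM theorem after renormalisation]\label{thm:ren}
Let $v_0\in\cH^\beta$ with $\beta>\max(0,\beta_1)$, and let $\alpha>0$. Then $\Pi_{\rm ren}(\cdot\mid Y_n)$ satisfies the BvM theorem at $u_0$, with centre $\fren$. If moreover $\beta<2\alpha+p+d/2$, it contracts to $f_0$ in $L^2$ at the rate $\epsilon_n=n^{-\beta/(2\beta+2p+d)}$.
\end{theorem}

\begin{proof}
As before we may assume that $\rho<s<2a-d/2$. For weights $\pi_k\in[0,1]$, extended by zero for $k>D$, we have
\begin{equation}\label{eq:HS}
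\Ex\|\sqrt n\,e'(w)X_\pi-e'(u_0)\Xi\|^2_{H^{-\gamma}}\le2\|e'(w)-e'(u_0)\|_{\rm HS}^2+2\sum_k(1-\sqrt{\pi_k})^2\|e'(u_0)\phi_k\|_{H^{-\gamma}}^2 .
\end{equation}
By Lemma~\ref{lem:e}(b), this tends to zero if $\|w-u_0\|_\rho\to0$ and $\pi_k\to1$ for each $k$.

\emph{The centre.} Write $Y_\Lambda=u_\Lambda+X_{\mathbf 1}$, where $u_\Lambda=\tg+P_D(u_0-\tg)$. Both parts of Lemma~\ref{lem:noise} together give
\begin{equation}\label{eq:frenexp}
\fren=e(u_\Lambda)+e'(u_\Lambda)X_{\mathbf 1}+\mathcal R',\qquad\Ex\|\mathcal R'\|_{H^{-\gamma}}^2\lesssim\zeta_n^2 .
\end{equation}
Since $\|u_\Lambda-u_0\|_t\lesssim\Lambda^{t-s}$ for $t\le s$, Lemma~\ref{lem:e}(a),(c) gives
\begin{equation}\label{eq:trunc}
\|e(u_\Lambda)-f_0\|_{H^{-\gamma}}\lesssim\Lambda^{-(s+\gamma-p)}+\Lambda^{-(2s-r)} .
\end{equation}
Clearly $s+\gamma-p>\rho+d/2$. Also $2s-r>\rho+d/2$: in types II and III this is the condition $\beta>\beta_1$, and in type I it follows from $s>p>d/2$. By \eqref{eq:Lambda}, the right side of \eqref{eq:trunc} is therefore $o(n^{-1/2})$. With \eqref{eq:HS} we conclude that
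\begin{equation}\label{eq:eff}
\sqrt n(\fren-f_0)=e'(u_0)\Xi+o_P(1)\quad\text{in }H^{-\gamma}.
\end{equation}

\emph{The shape.} Given $Y_n$, the field $W$ is $X_q$ built from $\Xi'$. Moreover $\|\widehat u-u_0\|_\rho=o_P(1)$, and each $q_k$ is at least its value at $\tau_0$, which tends to one. Applying Lemma~\ref{lem:noise} and \eqref{eq:HS} conditionally on $Y_n$, with $w=\widehat u$, gives
\[
\sqrt n\,(e(U)-\bar f)=e'(u_0)\Xi'+o_P(1).
\]
By the constraint in \eqref{eq:cn}, $\sqrt n(e(U)+c_n-\fren)$ has the same expansion. This proves the BvM theorem.

\emph{Contraction.} Lemmas~\ref{lem:e}(a) and \ref{lem:stop}(b) show that $e(U)$ and $e(\widehat u)$ are within $O_P(\epsilon_n)$ of $f_0$ in $L^2$. By \eqref{eq:qsum} and Lemma~\ref{lem:stop}(a), $\|T_q(\widehat u)\|_{L^2}=O_P(M_s^{2p+d}/n)=O_P(\epsilon_n^2)$. Thus $\|\bar f-f_0\|_{L^2}=O_P(\epsilon_n)$, and it remains to bound $c_n$.

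Fix $\gamma_0\in(p+d/2,\gamma)$. By \eqref{eq:eff} with $\gamma_0$ in place of $\gamma$, the function $\chi=\fren-f_0$ is $O_P(n^{-1/2})$ in $H^{-\gamma_0}$. Extend $\chi$ to $\R^d$ with the same norm, and cut off its Fourier transform at radius $K=(\log n)^{2/(\gamma-\gamma_0)}$. The result $\chi_K$ satisfies
\[
\|\chi_K\|_{L^2}=O_P(K^{\gamma_0}n^{-1/2})=o_P(\epsilon_n),\qquad \|\chi-\chi_K\|_{H^{-\gamma}}=O_P\bigl(n^{-1/2}(\log n)^{-2}\bigr).
\]
So $f_0-\bar f+\chi_K$ is admissible in \eqref{eq:cn} with probability tending to one. Hence $\|c_n\|_{L^2}=O_P(\epsilon_n)$.
\end{proof}

\begin{corollary}[Exact coverage]\label{cor:coverage}
Consider the posterior of Theorem~\ref{thm:bvm} or of Theorem~\ref{thm:ren}, under the respective condition on $\beta$. Let $\psi\in C_c^\infty(\cO)$ satisfy $\widetilde\psi_{u_0}\ne0$, and let $c\in(0,1)$. The equal-tailed credible interval of level $1-c$ for $\langle f,\psi\rangle$ has frequentist coverage tending to $1-c$. Its length is $2z_{1-c/2}\|\widetilde\psi_{u_0}\|_{L^2}\,n^{-1/2}(1+o_P(1))$, where $z_{1-c/2}$ is the standard normal quantile.
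\end{corollary}

\begin{proof}
By (ii) of Definition~\ref{def:bvm}, the endpoints are $\langle\widehat f_n,\psi\rangle\pm z_{1-c/2}\|\widetilde\psi_{u_0}\|_{L^2}n^{-1/2}+o_P(n^{-1/2})$. By (i), $\sqrt n\langle\widehat f_n-f_0,\psi\rangle$ converges in law to $\mathcal N(0,\|\widetilde\psi_{u_0}\|_{L^2}^2)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharpness of the thresholds}\label{sec:sharp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section $E$ is of type II or III, so that $\rho=r$. For smooth $u$, let $S_u$ denote $E_{zy}(\cdot,u,\bL u)$ in type II and $\frac12E_{yy}(\cdot,u,\bL u)$ in type III.

\begin{definition}
An open set $\cU\subset\tg+\cH^s$ is non-degenerate if $S_u$ has no zero in $\cO$, for every $u\in\cU\cap C^\infty(\overline\cO)$.
\end{definition}

Both lower bounds use the same oscillating perturbations. Fix an integer $N\ge a$ and a function $\varphi=\Delta^N\varphi_0\neq0$ with $\varphi_0\in C_c^\infty((0,1)^d)$. For a closed cube $\mathcal B\subset\cO$, a large frequency $\lambda$ and signs $\omega_j=\pm1$, put
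\begin{equation}\label{eq:bumps}
h(x)=\lambda^{-s}\sum_j\omega_j\,\varphi(\lambda x-j).
\end{equation}
The sum runs over those $j\in\mathbb Z^d$ whose cell $\lambda^{-1}(j+[0,1]^d)$ lies in $\mathcal B$. There are $\asymp\lambda^d$ of them.

\begin{lemma}\label{lem:bumps}
Let $p<s<r+d/2$, let $u_*\in C^\infty(\overline\cO)$, and let $\psi\in C_c^\infty(\cO)$ satisfy $\psi S_{u_*}>0$ on $\mathcal B$. Then $\|h\|_t\lesssim\lambda^{t-s}$ for every $t\ge-2N$. Moreover there is $c>0$ such that, for all large $\lambda$, all signs and all $\eta\in[1/\log\lambda,1]$,
\[
\langle e(u_*+\eta h)-e(u_*),\psi\rangle\ge c\,\eta^2\lambda^{r-2s}.
\]
\end{lemma}

\begin{proof}
For integers $t\ge0$ the norm bound follows from the disjoint supports and (A1). Also $h=\Delta^N\tilde h$ with $\tilde h\in C_c^\infty(\cO)$ and $\|\tilde h\|_{L^2}\lesssim\lambda^{-s-2N}$. By duality and (A1) this gives the bound for $t=-2N$. Interpolation gives the remaining values of $t$.

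We have $|h|\lesssim\lambda^{-s}$ and $|\bL h|\lesssim\lambda^{p-s}\to0$. Taylor's formula therefore gives
\[
\langle e(u_*+\eta h)-e(u_*),\psi\rangle=\eta\langle h,\widetilde\psi_{u_*}\rangle+\eta^2I+o(\eta^2\lambda^{r-2s}),
\]
where $I=\int\psi S_{u_*}h\,\bL h$ in type II and $I=\int\psi S_{u_*}(\bL h)^2$ in type III. Since $\widetilde\psi_{u_*}\in C_c^\infty(\cO)$, the linear term is $O(\lambda^{-s-2N})$. This is $o(\eta^2\lambda^{r-2s})$, because $2N>d/2>s-r$.

Let $\bL_j$ be the principal part of $\bL$, with its coefficients frozen at a point of the $j$-th cell. On that cell $\bL h=\lambda^{p-s}\omega_j[(\bL_j\varphi)(\lambda x-j)+O(1/\lambda)]$. The symbol of $\bL_j$ is uniformly positive definite. By Plancherel's identity, $\int\varphi\,\bL_j\varphi$ and $\int(\bL_j\varphi)^2$ are therefore bounded below by a positive constant. Freezing $\psi S_{u_*}$ as well and summing over the cells gives $I\gtrsim\lambda^{r-2s}$.
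\end{proof}

\subsection{No choice of the scale works below $\beta_2$}

\begin{theorem}\label{thm:noscale}
Let $r-p<\beta<\beta_2$, let $\alpha>0$, and let $\cU$ be non-degenerate. Put $\kappa_*=(2s-r)/(2s+d)$, which is less than $1/2$, and fix $\kappa\in(\kappa_*,1/2)$. For generic $u_0\in\cU$,
\begin{equation}\label{eq:noscale}
\liminf_{n\to\infty}\ \Ex_{u_0}\sup_{\tau\ge0}\ \Pi_\tau\bigl(\|f-f_0\|_{H^{-\gamma}}\le n^{-\kappa}\bigm|Y_n\bigr)=0 .
\end{equation}
At every such $u_0$ the BvM theorem fails for any choice of $\tau$, which may depend on $Y_n$ and $u_0$, and for any hyperprior on $\tau$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{eq:noscale}. Indeed, each such posterior is a mixture of the $\Pi_\tau$, and the BvM theorem would force the mass of the ball to tend to one.

Fix $u_*\in\cU$ such that $u_*-\tg$ is a finite combination of eigenfunctions. These points are dense in $\cU$. We construct $u_n$ with $\|u_n-u_*\|_s\to0$ and
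\begin{equation}\label{eq:goal}
P_{u_n}\Bigl(\inf_{\tau\ge0}\|e(U_\tau)-e(u_n)\|_{H^{-\gamma}}\le2n^{-\kappa}\Bigr)\to0 .
\end{equation}
This suffices. For fixed $n$, the law of $Y_n$ is continuous in $u_0$ in total variation, and $e(u_0)$ is continuous in $u_0$. So on a neighbourhood of $u_n$, the expectation in \eqref{eq:noscale} is at most the probability in \eqref{eq:goal} plus $1/n$. For each integer $K$, the set of $u_0$ at which this expectation is below $1/K$ for some $n\ge K$ thus contains a dense open subset of $\cU$. On the intersection of these sets \eqref{eq:noscale} holds.

\emph{Step 1: the choice of $u_n$.} Put
\[
\lambda=n^{1/(2s+d)},\qquad\eta=1/\log\lambda,\qquad \delta=\lambda^{r-2s}=\lambda^{r+d}/n=n^{-\kappa_*}.
\]
We have $\lambda=o(\Lambda)$ because $s>r$, and we have $s+d/2<r+d<2a$. So we can fix $\varepsilon>0$ with
\begin{equation}\label{eq:eps}
\kappa_*+\varepsilon(r+d)<\kappa\wedge(\tfrac12-\varepsilon),\qquad M_0=o(\lambda n^{-\varepsilon}).
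\end{equation}
Fix an integer $l>1+1/\varepsilon$. Choose $\psi_0,\dots,\psi_l\in C_c^\infty(\cO)$ with disjoint supports, such that $\psi_iS_{u_*}\ge0$ everywhere and $\psi_iS_{u_*}>0$ on a closed cube $\mathcal B_i$. Write $\Psi_i(u)=\langle e(u),\psi_i\rangle$ and $\Psi=(\Psi_1,\dots,\Psi_l)$. For $1\le i\le l$, let $h_i$ be the function \eqref{eq:bumps} in $\mathcal B_i$ with all signs positive. For $t\in[0,1]^l$ put $h^t=\eta\sum_{i=1}^lt_ih_i$.

The map $e$ is local. Hence $\Psi_0(u_*+h^t)=\Psi_0(u_*)$, and for $i\ge1$ the value $\Psi_i(u_*+h^t)$ depends only on $t_i$. By Lemma~\ref{lem:bumps} and continuity, the set $\{\Psi(u_*+h^t):t\in[0,1]^l\}$ contains a cube of side $c\eta^2\delta$.

Let $w_\tau=\tg+q(u_*-\tg)$. Only a fixed finite number of the $q_k$ occur here, and each is monotone in $\tau$. So the curve $\Gamma=\{\Psi(w_\tau):\tau\ge0\}\subset\R^l$ has bounded length. Its $\delta n^{-\varepsilon/2}$-neighbourhood has volume $\lesssim(\delta n^{-\varepsilon/2})^{l-1}$. This is $o((\eta^2\delta)^l)$, since $(l-1)\varepsilon/2>1/2>\kappa_*$. For large $n$ we can therefore choose $t$ such that $u_n:=u_*+h^t$ satisfies
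\begin{equation}\label{eq:far}
\operatorname{dist}(\Psi(u_n),\Gamma)\ge\delta n^{-\varepsilon/2}.
\end{equation}
Also $\|u_n-u_*\|_s\lesssim\eta\to0$.

\emph{Step 2: an expansion for all $\tau$.} Under $u_n$ we have $U_\tau=w_\tau+qh^t+Z_\tau+W_\tau$. The field $Z_\tau+W_\tau$ has the law of $X_\pi$ with $\pi_k=q_k^2+q_k$. Since $q_k\le1\wedge(M/\mu_k)^{2a}$, Lemma~\ref{lem:bumps} gives
\[
Q(qh^t)\lesssim\eta^2\delta\,(1\wedge M/\lambda)^{4a},\qquad\|qh^t\|_{-2N}\lesssim\lambda^{-s-2N}\le n^{-1/2}.
\]
The functions $w_\tau$ are bounded in $C^\infty(\overline\cO)$, so the functions $(\widetilde{\psi_i})_{w_\tau}$ of \eqref{eq:influence} are bounded in $\cH^{2N}$. By Lemma~\ref{lem:e}(a),
\[
|\Psi_i(w_\tau+qh^t)-\Psi_i(w_\tau)|\lesssim n^{-1/2}+\eta^2\delta\,(1\wedge M/\lambda)^{4a}.
\]
Next apply Lemma~\ref{lem:noise} at $w=w_\tau+qh^t$. Here $w-\tg$ is bounded in $\cH^s$. By Lemma~\ref{lem:e}(b), the term that is linear in the noise is Gaussian with variance $\lesssim1/n$. The remainder is $o(n^{-1/2})$ in every $L^\ell(P)$. By Markov's inequality with a high moment, the expansions
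\begin{equation}\label{eq:expand}
\Psi_i(U_\tau)=\Psi_i(w_\tau)+\langle T_\pi(w_\tau+qh^t),\psi_i\rangle+O\bigl(n^{-1/2+\varepsilon}+\eta^2\delta\,(1\wedge M/\lambda)^{4a}\bigr),
\end{equation}
for $0\le i\le l$, hold with probability tending to one simultaneously on any deterministic grid of polynomially many values of $\tau$.

It is enough to consider such a grid. The $D$ functions $\tau\mapsto\sqrt{q_k}$ are continuous and monotone with values in $[0,1]$. So for any $C'$, a grid of polynomial size approximates all of them at once to within $n^{-C'}$. With probability tending to one, $|\xi_k|+|\xi_k'|\le n$ for all $k\le D$. On this event, if $C'$ is large, \eqref{eq:draw} and the pointwise bound in the proof of Lemma~\ref{lem:e}(a) show that every $e(U_\tau)$ is within $1/n$ in $L^2$ of its value at a grid point.

\emph{Step 3: stopping early.} Suppose that $M\le\lambda n^{-\varepsilon}$. By \eqref{eq:qsum}, the counterterm in \eqref{eq:expand} is $\lesssim(1+M)^{r+d}/n\lesssim\delta n^{-\varepsilon}$. By \eqref{eq:eps}, the error terms are also $\lesssim\delta n^{-\varepsilon}$. So $\Psi(U_\tau)$ is within $O(\delta n^{-\varepsilon})$ of $\Gamma$, and \eqref{eq:far} gives
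\[
|\Psi(U_\tau)-\Psi(u_n)|\ge\tfrac12\delta n^{-\varepsilon/2}.
\]

\emph{Step 4: stopping late.} Suppose that $M>\lambda n^{-\varepsilon}$. Then $M\ge M_0$, so $\|w_\tau-u_*\|_s\lesssim M_0^{-2a}=o(n^{-1/2})$. Hence $\Psi_0(w_\tau)=\Psi_0(u_n)+o(n^{-1/2})$. Moreover $\|w_\tau+qh^t-u_*\|_\rho\to0$, so $S_{w_\tau+qh^t}\to S_{u_*}$ uniformly in $x$ and $\tau$.

Put $M'=M\wedge\Lambda$. We have $\pi_k\ge1/2$ whenever $\mu_k\le M'$. By (A2), the highest-order term of \eqref{eq:counter} therefore contributes at least $cM'^{\,r+d}/n$ to \eqref{eq:expand} for $i=0$. By \eqref{eq:qsum}, the other terms of \eqref{eq:counter} contribute $O(M'^{\,r-p+d}/n)$. Thus
\[
\langle T_\pi(w_\tau+qh^t),\psi_0\rangle\gtrsim M'^{\,r+d}/n\ge\delta\,(1\wedge M/\lambda)^{r+d}\ge\delta n^{-\varepsilon(r+d)}.
\]
This dominates the error terms in \eqref{eq:expand}, by \eqref{eq:eps} and because $4a\ge r+d$ and $\eta\to0$. So $\Psi_0(U_\tau)-\Psi_0(u_n)\gtrsim\delta n^{-\varepsilon(r+d)}$.

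In both cases $\|e(U_\tau)-e(u_n)\|_{H^{-\gamma}}\gtrsim\delta n^{-\varepsilon(r+d)}$. By \eqref{eq:eps} this is of larger order than $n^{-\kappa}$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{No method works below $\beta_1$}

\begin{theorem}\label{thm:limit}
Let $0<\beta\le\beta_1$, let $\cU$ be non-degenerate, and let $0\ne\psi\in C_c^\infty(\cO)$. Put $\delta_n=n^{-(4s-2r)/(4s+d)}$.
\begin{enumerate}[label=(\alph*)]
\item For every non-empty open set $\mathcal V\subset\cU$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat\Psi_n}\ \sup_{u\in\mathcal V}\ P_u\bigl(|\widehat\Psi_n-\langle e(u),\psi\rangle|>c\,\delta_n\bigr)\ge\tfrac14,
\]
where the infimum is over all estimators.
\item If $\beta<\beta_1$, any sequence of estimators of $\langle f,\psi\rangle$ is $\sqrt n$-consistent only on a meagre subset of $\cU$. In particular, no sequence of posteriors satisfies the BvM theorem on a non-meagre subset of $\cU$.
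\item In type II the rate $\delta_n$ is attained. If $\fren$ is computed with $\Lambda=n^{2/(4s+d)}$, then $\Ex\|\fren-f_0\|^2_{H^{-\gamma}}\lesssim\delta_n^2$, uniformly for $v_0$ in bounded subsets of $\cH^\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose a smooth $u_*\in\mathcal V$. After changing the sign of $\psi$ if necessary, there is a closed cube $\mathcal B$ on which $\psi S_{u_*}>0$. Take $\lambda=n^{2/(4s+d)}$ and a small fixed $\eta>0$. By Lemma~\ref{lem:bumps}, for every choice of signs the function $u_*+\eta h$ lies in $\mathcal V$. Its functional exceeds that of $u_*$ by at least $c\eta^2\lambda^{r-2s}=c\eta^2\delta_n$.

The summands of $\eta h$ are orthogonal, and each has norm $\nu\asymp\eta\lambda^{-s-d/2}$. Give them independent uniform signs. By (A5), the $\chi^2$ divergence of the resulting mixture from $P_{u_*}$ is at most
\[
\exp(C\lambda^dn^2\nu^4)-1\le\exp(C'\eta^4)-1 .
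\]
For small $\eta$ the total variation distance is thus at most $1/2$. Every test between $u_*$ and the mixture then has error probabilities that sum to at least $1/2$. Applying this to the test that thresholds $\widehat\Psi_n$ proves the claim.

(b) For an integer $K$, let $F_K$ be the set of $u\in\cU$ such that
\[
P_u\bigl(\sqrt n\,|\widehat\Psi_n-\langle e(u),\psi\rangle|>K\bigr)\le\tfrac15\quad\text{for all }n\ge K .
\]
Each of these probabilities is lower semicontinuous in $u$, so $F_K$ is closed in $\cU$. Since $\sqrt n\,\delta_n\to\infty$, part (a) shows that $F_K$ has empty interior. Every point of $\sqrt n$-consistency lies in some $F_K$. For the last assertion, apply this to the posterior medians of $\langle f,\psi\rangle$.

(c) Here $n=\Lambda^{2s+d/2}\ge\Lambda^{3d/2}$, so Lemma~\ref{lem:noise} applies with $\zeta_n=\Lambda^{p-2s}=\delta_n$. The linear term in \eqref{eq:frenexp} has second moment $\lesssim1/n\le\delta_n^2$. The bias \eqref{eq:trunc} is $\lesssim\Lambda^{p-2s}$, since $\gamma-p>d/2>\beta$.
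\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples: Theoretical Results}\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout this section $\bL=-\Delta$, $d\le3$, and the boundary values $g$ are smooth.

\subsection{Theoretical Results for Schr\"odinger}

Consider Example~\ref{ex:schro} with $g>0$, and let $\tg$ be the harmonic extension of $g$. Fix an interval $(z_0,z_1)$ with $z_0>0$ that contains the range of $g$. Let $\cU$ be the set of $u\in\tg+\cH^{\beta+2}$ with $z_0<u<z_1$ on $\overline\cO$. By the maximum principle and elliptic regularity, the solution for any compactly supported $f_0\ge0$ in $H^\beta$ lies in such a set. We take $E=A(z)y$, with $A(z)=-1/z$ on $[z_0,z_1]$. Where $Y_\Lambda$ takes values in this interval, \eqref{eq:fren} reads
\[
\fren=\frac{\Delta Y_\Lambda}{Y_\Lambda}-\frac1{nY_\Lambda^2}\sum_{k\le D}\Bigl(\mu_k^2+\frac{\Delta Y_\Lambda}{Y_\Lambda}\Bigr)\phi_k^2 .
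\]

\begin{corollary}\label{cor:schro}
In this setting the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\beta>d/2$, the early-stopped posterior satisfies the BvM theorem at every $u_0\in\cU$. The limiting variance in the direction $\psi$ is $\|(\Delta-f_0)(\psi/u_0)\|_{L^2}^2$.
\item If $0<\beta<d/2$, the BvM theorem fails at generic $u_0\in\cU$ for every choice of $\tau$.
\item If $\beta>d/4$, the renormalised posterior satisfies the BvM theorem at every $u_0\in\cU$, with the same limit.
\item If $0<\beta\le d/4$ and $0\neq\psi\in C_c^\infty(\cO)$, the minimax rate for $\langle f,\psi\rangle$ over any ball in $\cU$ is $n^{-(4\beta+4)/(4\beta+8+d)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The problem is of type II with $r=p=2$. On $\cU$ we have $S_u=u^{-2}$, so $\cU$ is non-degenerate. Formula \eqref{eq:influence} gives $\widetilde\psi_{u_0}=\Delta(\psi/u_0)-f_0\psi/u_0$. Now apply Theorems~\ref{thm:bvm}, \ref{thm:noscale}, \ref{thm:ren} and \ref{thm:limit}, in this order.
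\end{proof}

The variance in (a) agrees with that of \cite{Nickl}, up to the normalisation of the Laplacian.

\subsection{The logarithm of the potential}

Positivity of the potential is often enforced by writing the equation as $-\Delta u+\exp(f)u=0$. Then $E=\log(-y/z)$, which is of type III with $S_u=-\frac12(\Delta u)^{-2}$. Let $g>0$, and let $\tg$ be the solution for $f=0$. Suppose that $f_0\in H^\beta$ has compact support and $\beta>d/2$. Then
\[
(1-\Delta)(u_0-\tg)=(1-\exp(f_0))u_0\in\cH^\beta,
\]
so $u_0\in\tg+\cH^{\beta+2}$. A small ball around $u_0$ is non-degenerate, and our theorems apply with $\beta_1=2+d/4$ and $\beta_2=2+d/2$. In particular, for $d/2<\beta<2+d/4$, smooth linear functionals of the potential can be estimated efficiently, while those of its logarithm generically cannot be estimated at rate $n^{-1/2}$.

\subsection{Allen--Cahn Equation}

The source problem $-\Delta u+u^3-u=f$ considered in \cite{TH} has $E=y+z^3-z$, which is of type I. By Theorem~\ref{thm:bvm} and Remark~\ref{rem:cutoff}, the early-stopped posterior satisfies the BvM theorem for every $\beta>0$.

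If the unknown is instead the reaction coefficient in $-\Delta u+fu^3-u=0$, and the solution is positive on $\overline\cO$, then $E=(z-y)/z^3$. This is of type II with $S_u=3u^{-4}$. The thresholds are again $d/4$ and $d/2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Contraction rates pass from the linear problem to the non-linear one whenever the solution map is Lipschitz. We have shown that efficient uncertainty quantification depends on a finer quantity, the number $r$ of derivatives in the second-order term of that map. Above $\beta_2$, early stopping gives adaptive contraction and exact coverage from one conjugate computation. In non-degenerate problems with $\beta_1<\beta<\beta_2$, tuning the scale cannot give the BvM theorem, but a translation of the posterior does. Below $\beta_1$ the obstruction lies in the statistical model.

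We have not settled the BvM theorem at the two critical values of $\beta$, nor the minimax rate below $\beta_1$ in type III. Our proofs concern white noise observations, dimensions $d<2p$, and non-linearities that do not involve derivatives of $u$. Parabolic equations, random design and finite-ensemble implementations of \eqref{eq:stop} are natural next questions.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results used from the literature}\label{sec:appendix}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \emph{Comparison of norms} (elliptic regularity and interpolation, \cite{LM}). For $t\ge0$ we have $\|h\|_{H^t(\cO)}\lesssim\|h\|_t$. If $h$ has compact support in $\cO$, then $\|h\|_t\lesssim\|h\|_{H^t(\R^d)}$, with a constant that does not depend on the support. The embedding $\widetilde H^\gamma\subset\widetilde H^p$ is Hilbert--Schmidt when $\gamma-p>d/2$.

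\item \emph{Weyl laws} \cite{Agmon,Hormander}. We have $\mu_k\asymp k^{1/d}$ and $\sup_{x\in\cO}\sum_{\mu_k\le M}\phi_k(x)^2\lesssim M^d$. As $M\to\infty$, the function $M^{-d}\sum_{\mu_k\le M}\phi_k^2$ converges locally uniformly in $\cO$ to a positive continuous function. Consequently, for $t\ge0$ and large $M$, we have $\sum_{\mu_k\le M}\mu_k^t\phi_k^2\gtrsim M^{t+d}$ on each compact subset of $\cO$.

\item \emph{Products and compositions} \cite{RS}. Let $t>d/2$ and $0\le\sigma\le t$. Then $\|h_1h_2\|_{H^\sigma}\lesssim\|h_1\|_{H^t}\|h_2\|_{H^\sigma}$, on $\cO$ and on $\R^d$. For smooth $F$, the map $(h_1,h_2)\mapsto F(\cdot,h_1,h_2)$ from $H^t(\cO)^2$ to $H^t(\cO)$ is Lipschitz on bounded sets.

\item \emph{Gaussian Poincar\'e inequality} \cite{Pisier}. Let $\xi$ be standard normal in $\R^D$, let $F\in C^1(\R^D)$ have polynomial growth, and let $2\le\ell<\infty$. Then $\Ex|F(\xi)-\Ex F(\xi)|^\ell\le C_\ell\,\Ex|\nabla F(\xi)|^\ell$, where $C_\ell$ does not depend on $D$.

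\item \emph{Mixtures over signs} \cite{IS}. Let $h_1,\dots,h_J\in L^2(\cO)$ be orthogonal, each of norm $\nu$. In the model \eqref{eq:obs}, let $\bar P$ be the average of the laws under $u_*+\sum_j\omega_jh_j$ over all signs $\omega$. Then
\[
\chi^2(\bar P,P_{u_*})=\cosh(n\nu^2)^J-1\le\exp(Jn^2\nu^4/2)-1.
\]
\end{enumerate}

\end{document}
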